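# A Short Proof of the Power of Context-Enhanced Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Panigrahi and Arora showed that helpful text placed in the context during training can make learning exponentially more efficient. The core of their result is that multi-level translation, with depth $d$ and $n$ characters, has **statistical query dimension $n^{\Omega(d)}$**. We prove this in half a page. If every phrasebook is a Feistel round, the first output character is one input character plus $d$ table lookups. Linear tables give $n^d$ exactly uncorrelated tasks when $n$ is a prime power. Random tables give $\lfloor n^{d/8}\rfloor$ nearly uncorrelated tasks for **every** $n$. We also include brief proofs of the polynomial upper bounds for learning with context.

## 1 Introduction

In *context-enhanced learning*, a model is trained with extra material in its context, and no loss is taken on that material. Zhu, Panigrahi and Arora (2025), hereafter ZPA, compare it with vanilla supervised fine-tuning (SFT) on *multi-level translation*, a task that passes a string through $d$ phrasebooks. With the phrasebooks in context, a surrogate model learns the task from polynomially many samples. Without them, the learner faces a class whose statistical query (SQ) dimension is $n^{\Omega(d)}$ (ZPA, Theorem 5.4).

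This lower bound is what makes the gap exponential, and its proof is long. For $n=2$, ZPA classify the 24 possible phrasebooks, derive a recurrence for the probability that two random tasks remain correlated, and apply the Lovász local lemma. This takes eleven lemmas. They then outline a passage to larger alphabets by writing each character with $\log_2 n$ bits, which presumes that $n$ is a power of two. We know of no other proof. Two questions arise.

**Q1:** Can a large family of uncorrelated tasks simply be written down?

**Q2:** Does one argument cover all alphabet sizes, including the value $n=10$ used in ZPA's experiments?

**Paper Overview:** Both answers are yes. Section 2 defines the task and its SQ dimension. The main observation is that we are free to choose the phrasebooks, and can choose them so that the even positions of the string stand still while the odd positions slide past them, accumulating a sum. The task then has a closed form, and no correlations need to be tracked across levels.

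- Section 3.1 contains the entire proof of the lower bound. It uses only linear algebra, Chebyshev's inequality and a union bound.
- Section 3.2 states the upper bounds with context.
- Appendix A converts the lower bound into a count of queries, and Appendix B proves the upper bounds. The main theorem uses neither appendix.

## 2 Setup

### 2.1 Multi-level Translation (MLT)

Fix $n\ge2$ and $d\ge1$, and identify the alphabets of all levels with one set $A$ of size $n$. Strings have even length $L$, and positions are read modulo $L$.

A *phrasebook* is a bijection $\pi:A^2\to A^2$. It acts on a string $s$ by rotating it one place to the left and then translating consecutive pairs. Thus $s'=T_\pi(s)$ is given by
$$
(s'_j,\,s'_{j+1})=\pi(s_{j+1},\,s_{j+2})\qquad\text{for odd }j. \tag{1}
$$
A list $\Pi=(\pi_1,\dots,\pi_d)$ defines the task $\mathrm{MLT}_\Pi=T_{\pi_d}\circ\dots\circ T_{\pi_1}$. The family of all these tasks is $\mathrm{MLT}(d,n)$.

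The input $x$ is uniform on $A^L$. For the lower bound we allow any even $L\ge2d$; ZPA take $L=2d$. As in their proof, tasks are compared through the first output character
$$
f_\Pi(x)=\mathrm{MLT}_\Pi(x)_1 .
$$

### 2.2 Correlation and SQ Dimension

ZPA use the SQ dimension of Blum et al. (1994), which is defined for Boolean functions. For $n>2$ they apply it to the bits of an output character. The following definition contains this convention and makes sense for every $n$.

**Definition 2.1.** A *score* is a function $K:A^2\to[-1,1]$ with $K(a,a)=1$ for all $a$ and $\sum_{a,b}K(a,b)=0$. The *correlation* of $f,g:A^L\to A$ is
$$
\mathrm{Corr}(f,g)=\bigl|\mathbb E_x\,K(f(x),g(x))\bigr| .
$$
The *SQ dimension* of $\mathrm{MLT}(d,n)$ is the largest $\mu$ for which there are $\mu$ tasks whose first output characters have all pairwise correlations at most $\mu^{-3}$.

Our bounds hold for every score. The cases of interest are these.

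- For $n=2$ there is only one score. It gives ZPA's correlation $\bigl|\Pr[f=g]-\Pr[f\ne g]\bigr|$.
- Let $\beta:A\to\{\pm1\}$ be balanced, for example any bit of the character when $n$ is a power of two. The score $\beta(a)\beta(b)$ gives exactly the SQ dimension of the Boolean class $\{\beta\circ f_\Pi\}$.
- For any $n$, the score that equals $-1/(n-1)$ off the diagonal gives $\frac{n}{n-1}\bigl|\Pr[f=g]-\frac1n\bigr|$, the normalized agreement beyond chance.

## 3 Mathematical Analysis

### 3.1 Sample Complexity for Vanilla SFT

> **Theorem 3.1.** For every score, the SQ dimension of $\mathrm{MLT}(d,n)$ is $n^{\Omega(d)}$. More precisely:
>
> **(i)** If $n$ is a prime power, it is at least $n^d$. In fact, there are $n^d$ tasks whose first output characters are uniform and pairwise independent.
>
> **(ii)** For every $n\ge2$, it is at least $\lfloor n^{d/8}\rfloor$.

Part (i) answers **Q1** and part (ii) answers **Q2**. Either part alone covers every case treated by ZPA.

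**Proof.** *A closed form.* Give $A$ the structure of an abelian group, and take any tables $h_1,\dots,h_d:A\to A$. At level $d+1-k$, use the Feistel round
$$
(a,b)\longmapsto\bigl(b+h_k(a),\;a\bigr).
$$
This is a bijection, since the output reveals $a$ and then $b$.

By (1), this level leaves every even position unchanged and writes $s_{j+2}+h_k(s_{j+1})$ in every odd position $j$. So the character that starts in position $2d+1$ moves two places to the left per level. It gains $h_d(x_{2d})$ at the first level, $h_{d-1}(x_{2d-2})$ at the second, and so on. It reaches position 1 as
$$
\boxed{\,f(x)=x_{2d+1}+h_1(x_2)+h_2(x_4)+\dots+h_d(x_{2d}).\,} \tag{2}
$$
The $d+1$ positions in (2) are distinct, because $L$ is even and $L\ge2d$.

*Part (i): linear tables.* Let $A=\mathbb F_n$, and for $c\in\mathbb F_n^d$ take $h_k(a)=c_ka$. Then (2) gives $n^d$ distinct linear forms in $x$. All have coefficient 1 on $x_{2d+1}$, so no two are proportional. Any two therefore define a surjective linear map $\mathbb F_n^L\to\mathbb F_n^2$. Their joint value is uniform on $A^2$, and their correlation is zero.

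*Part (ii): random tables.* Let $A=\mathbb Z_n$, and choose all table entries independently and uniformly. For each fixed $x$, the value $f(x)$ is uniform. If $x_{2k}\neq x'_{2k}$ for some $1\le k\le d$, then $f(x)$ and $f(x')$ are independent, because the entry $h_k(x_{2k})$ occurs in the first and not in the second. Two independent uniform inputs $x,x'$ agree in all $d$ of these positions with probability $n^{-d}$.

Hence, for any fixed $q:A^L\times A\to[-1,1]$, the random variable $Z_q=\mathbb E_x\,q(x,f(x))$ satisfies
$$
\mathbb E_h Z_q=\mathbb E_{x,a}\,q(x,a),\qquad
\mathrm{Var}_h Z_q=\mathbb E_{x,x'}\,\mathrm{Cov}_h\bigl(q(x,f(x)),\,q(x',f(x'))\bigr)\le n^{-d}, \tag{3}
$$
where $a$ is uniform on $A$ and independent of $x$.

Now fix any function $g$ of the form (2), and take $q(x,a)=K(a,g(x))$. The summand $x_{2d+1}$ makes $g(x)$ uniform when $x$ is uniform, so the mean in (3) is zero. Chebyshev's inequality gives
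$$
\Pr_h\bigl[\mathrm{Corr}(f,g)>\mu^{-3}\bigr]\le\mu^6n^{-d}.
$$
Draw $\mu=\lfloor n^{d/8}\rfloor$ tasks independently in this way. The probability that some ordered pair has correlation above $\mu^{-3}$ is at most $\mu(\mu-1)\mu^6n^{-d}<1$. So some draw has no such pair. $\qquad\blacksquare$

The estimate (3) also bounds the number of queries directly. Write $y=\mathrm{MLT}_\Pi(x)$. A *query* asks for a convex combination, over odd $j$, of expectations $\mathbb E_x\,q_j(x,y_j,y_{j+1})$ with $|q_j|\le1$. This includes every statistical query about $f_\Pi$. After scaling, it also includes each coordinate of the population gradient of any loss that is a sum over output pairs, provided the gradients are bounded.

> **Corollary 3.2.** Suppose that a learner makes at most $T$ adaptive queries, each answered to within $\tau>0$. Suppose that, for every task and all admissible answers, it returns with probability at least $1/2$ a predictor $p$ with $\Pr_x[p(x)=f_\Pi(x)]>1/n+\tau$. Then $T+1\ge\tau^2n^d/2$.

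The proof is in Appendix A.

### 3.2 Sample Complexity of Context-Enhanced Learning

The other side of the gap concerns ZPA's surrogate model, in which each level reads a rule from its context or from its weights. Their curriculum removes one rule at a time from the context. Sample complexity is the total length of the inputs processed, counting repetitions.

> **Theorem 3.3** (ZPA; informal, see Theorem B.1). With probability at least $1-\delta$, search under this curriculum learns a given task in $\mathrm{MLT}(d,n)$ with sample complexity $O(n^6d\log(nd/\delta))$. For $d=2$, gradient descent learns it with sample complexity $O(n^4\log(n/\delta))$.

One short random input uses every rule, and a single wrong rule always changes the output. For $d=2$, the gradient locates the missing rule within two steps.

## 4 Related Works

**Context-enhanced learning.** The task, the surrogate model and the exponential gap are due to ZPA, who also name the Feistel cipher as an inspiration for the task. Our contribution is the observation that actual Feistel rounds (Feistel, 1973), combined with the rotation in (1), collapse the task to (2). Appendix B follows ZPA's algorithms and arguments, and shortens their gradient computation by working with marginals.

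**Parities and hashing.** For $n=2$, the family in part (i) consists of parities, the classical hard class for statistical queries (Kearns, 1998; Blum et al., 1994). Embedding parities is a standard route to SQ lower bounds; see, for example, Angluin et al. (2010). A sum of random table lookups is a tabulation hash, whose pairwise independence is classical (Zobrist, 1970; Carter and Wegman, 1979). The variance argument in (3) and Corollary 3.2 is also known. It appears for general pairwise independent families in Chen et al. (2022, Appendix C), who point to a variant in Bogdanov and Rosen (2017).

**SQ bounds for compositional tasks.** Wang et al. (2025) prove a lower bound for composing hidden permutations with permutations given in the input. Giapitzakis et al. (2025) treat semiautomata using representation theory, and measure correlation by agreement beyond chance, as in our third score. Both works concern classes other than MLT.

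## 5 Discussion, Limitations, and Future Work

For Boolean scores, the exponent in Theorem 3.1(i) is within a factor of two of optimal. Every $f_\Pi$ depends only on $x_2,\dots,x_{2d+1}$. Moreover, $\mu$ sign functions with pairwise correlations at most $\mu^{-3}$ have a strictly diagonally dominant Gram matrix, so they are linearly independent. Hence $\mu\le n^{2d}$.

SQ dimension is a worst-case notion, and our hard tasks are specially chosen. ZPA's longer argument gives the additional information that, for $n=2$, two uniformly random tasks are usually uncorrelated. We do not need or reprove that fact.

Like ZPA's, our dimension bound concerns one output character. Corollary 3.2 handles averages over output pairs. Queries that inspect the whole output string at once are left for future work.

## References

- D. Angluin, D. Eisenstat, L. Kontorovich and L. Reyzin. Lower bounds on learning random structures with statistical queries. *ALT*, 194–208, 2010.
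- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- A. Bogdanov and A. Rosen. Pseudorandom functions: three decades later. In *Tutorials on the Foundations of Cryptography*, Springer, 2017.
- J. L. Carter and M. N. Wegman. Universal classes of hash functions. *J. Comput. Syst. Sci.* 18, 1979.
- S. Chen, A. Gollakota, A. R. Klivans and R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. arXiv:2202.05258, 2022.
- H. Feistel. Cryptography and computer privacy. *Scientific American* 228(5), 1973.
- G. Giapitzakis, K. Fountoulakis, E. Nichani and J. D. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115, 2025.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45, 1998.
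- Z. Wang et al. Learning compositional functions with transformers from easy-to-hard data. *COLT*, 2025. arXiv:2505.23683.
- X. Zhu, A. Panigrahi and S. Arora. On the power of context-enhanced learning in LLMs. *ICML*, PMLR 267:80013–80089, 2025. arXiv:2503.01821.
- A. L. Zobrist. A new hashing method with application for game playing. Technical Report 88, University of Wisconsin, 1970.

# Appendix

## A Lower Bound: Queries and Conventions

**Proof of Corollary 3.2.** Draw the target with random tables, as in Theorem 3.1(ii). For odd $j$, let $z$ be $x$ rotated $j-1$ places to the left. The derivation of (2) gives $(y_j,y_{j+1})=(f(z),z_2)$, and $z$ is uniform. After this change of variables in each term, every query has value $Z_q$ for some $q:A^L\times A\to[-1,1]$ that does not depend on the tables.

Let the oracle answer $\bar q=\mathbb E_{x,a}\,q(x,a)$ whenever this is admissible, and answer $Z_q$ otherwise. Fix the learner's coins, and consider the run in which every answer is $\bar q$. Its queries and its predictor $p$ do not depend on the tables. Add one more query $q(x,a)=\mathbf 1[p(x)=a]$, for which $\bar q=1/n$.

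By (3) and Chebyshev's inequality, all these queries satisfy $|Z_q-\bar q|\le\tau$, except with probability at most $(T+1)/(\tau^2n^d)$. When they do, the actual run is the one just described, and $p$ has accuracy at most $1/n+\tau$. Averaging over the coins gives $1/2\le(T+1)/(\tau^2n^d)$. $\qquad\blacksquare$

**Remark A.1 (odd alphabets).** For odd $n$, a Boolean reading $\beta:A\to\{\pm1\}$ of the first character cannot replace Definition 2.1. Every task is a bijection, so all functions $\beta\circ f_\Pi$ have the same mean, of absolute value at least $1/n$. If $\mu$ of them have pairwise correlations at most $\mu^{-3}$, the second moment of their sum lies between $\mu^2/n^2$ and $2\mu$. This forces $\mu\le2n^2$ at every depth, and is the reason scores must have mean zero.

**Remark A.2 (even alphabets).** For even $n$, part (ii) also holds if the binary formula $|\Pr[f=g]-\Pr[f\ne g]|$ is applied verbatim to $n$-ary characters. Draw the table entries uniformly from the subgroup $\{0,n/2\}$ of $\mathbb Z_n$. Then $f(x)-g(x)$ is uniform on this subgroup, and its values at $x,x'$ are independent under the same condition as before. So $\Pr[f=g]-\Pr[f\ne g]$ has mean zero and variance at most $n^{-d}$, and the same union bound applies.

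## B Upper Bound: Learning MLT with Context

### B.1 Setup of the Surrogate Model

Encode a string as a matrix with one column $e_a\otimes e_b\in\mathbb R^{n^2}$ for each of its $L/2$ consecutive pairs $(a,b)$. For any matrix $V$ of this shape, let $l_j,r_j\in\mathbb R^n$ be the first and second marginals of column $j$. Let $\mathrm{Shift}(V)$ have columns $r_j\otimes l_{j+1}$, indexed cyclically. On encoded strings this is the left rotation.

The surrogate model computes
$$
V_{i+1}=P_i\,\mathrm{Shift}(V_i),\qquad P_i=\mathrm{HardMax}(C_i+W_i).
$$
Here HardMax replaces each column by the indicator of its largest entry, with a fixed rule for ties. The weights $W_i$ start with entries in $(-\frac12,\frac12)$. The full context is $C_i=P_i^*$, the permutation matrix of the target phrasebook $\pi_i$. A *rule* is a column of some $P_i^*$, and *dropping* it sets that column of $C_i$ to zero.

The curriculum visits the $dn^2$ rules in turn. It drops a rule, updates the corresponding weight column, and restores the rule. There are two kinds of update.

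- *Search* tries one-hot weight columns until the output is correct.
- A *gradient step* subtracts from the weight column the gradient of $\|V_{d+1}-V^*_{d+1}\|_F^2$ with respect to the same column of $P_i$. Stars denote the true values.

A weight column is *learned* if its HardMax is the true rule. Once all columns are learned, the model performs the task on every input with empty context.

> **Theorem B.1.** Fix a target task and $0<\delta<1$. Draw one uniform input of length $L=2\lceil n^2\ln(dn^2/\delta)\rceil$, together with its true output. With probability at least $1-\delta$:
>
> **(a)** search learns all columns in at most $dn^4$ forward passes;
>
> **(b)** if $d=2$, two gradient steps per first-level rule and one per second-level rule learn all columns.

Multiplying these counts by $L$ gives Theorem 3.3.

### B.2 Learning with Search

**Proof of (a).** Every level is a bijection, so every true intermediate string is uniform. A given rule is therefore unused with probability $(1-n^{-2})^{L/2}\le\delta/(dn^2)$. With probability at least $1-\delta$ all rules are used, and we assume this from now on.

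Adding the true rule to an untouched or learned weight column gives a vector whose unique maximum is in the correct place. By induction along the curriculum, only the currently dropped rule can be wrong. If it is wrong, the string after its level is wrong. The output is then wrong as well, because the later levels are bijections. So search finds the true rule in at most $n^2$ trials. $\qquad\blacksquare$

### B.3 Learning with Gradient Descent

**Proof of (b).** As above, only the dropped rule can be wrong. Suppose that it is used $m\ge1$ times, currently outputs $(a,b)$, and should output $(a^*,b^*)$. If these pairs agree, the column is learned and the gradient is zero. Otherwise it suffices to raise the entry $(a^*,b^*)$ by at least 1 relative to all others, since initial entries differ by less than 1.

At the second level, one step adds $2m(e_{a^*}\otimes e_{b^*}-e_a\otimes e_b)$, which is enough.

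At the first level, $P_2$ is a permutation matrix. In terms of the marginals of $V_2$, the loss is therefore $\sum_j\|r_j\otimes l_{j+1}-r_j^*\otimes l_{j+1}^*\|^2$. At one-hot values, its gradients in $l_j$ and $r_j$ are
$$
2\bigl(l_j-\langle r_{j-1},r^*_{j-1}\rangle\,l_j^*\bigr)
\qquad\text{and}\qquad
2\bigl(r_j-\langle l_{j+1},l^*_{j+1}\rangle\,r_j^*\bigr).
$$
Other rules are also used, so the $m$ uses of the dropped rule form $\alpha$ maximal runs, each with two ends, where $1\le\alpha\le m$. Write $[\cdot]$ for an indicator. Summing over the uses, one step adds to entry $(u,v)$ the amount
$$
2\bigl(\rho[u=a^*]-m[u=a]\bigr)+2\bigl(\lambda[v=b^*]-m[v=b]\bigr). \tag{4}
$$
Here $\rho=m$ if $b=b^*$ and $\rho=\alpha$ otherwise. Likewise, $\lambda=m$ if $a=a^*$ and $\lambda=\alpha$ otherwise.

If both characters are wrong, (4) has the form
$$
2\alpha\bigl([u=a^*]+[v=b^*]\bigr)-2m\bigl([u=a']+[v=b']\bigr),\qquad a'\ne a^*,\ b'\ne b^*. \tag{5}
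$$
This equals $4\alpha$ at $(a^*,b^*)$ and is at most $2\alpha$ elsewhere, so the column is learned.

If only $b$ is wrong, (4) is at least $2\alpha$ when $v=b^*$ and at most 0 otherwise. The next output is therefore some pair $(a',b^*)$. If $a'=a^*$, the column is learned. If not, the first and second updates add up to (5) with $b'=b$, so it is learned after the second step. The case in which only $a$ is wrong is symmetric. $\qquad\blacksquare$
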